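# A Short Proof of an $O(n\ln(1/\epsilon))$ Bound for an Inexact Infeasible Interior Point Algorithm for Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou and Toh proved that their primal-dual inexact infeasible interior point algorithm finds an $\epsilon$-approximate solution of a semidefinite program in $O(n^2\ln(1/\epsilon))$ iterations. We give a short, self-contained proof of this theorem, and the proof yields the better bound $O(n\ln(1/\epsilon))$ for the same algorithm. Our assumptions are among theirs: a primal-dual solution exists, the starting point is a sufficiently large multiple of the identity, the errors in the feasibility equations obey summable relative tolerances, and the parameters of the algorithm are fixed. The search directions are never bounded individually. We sum one inequality for a nonnegative potential over the iterations.

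**Key Words.** semidefinite programming, infeasible interior point method, inexact search direction, amortized analysis, iteration complexity.

**AMS subject classifications.** 90C22, 90C51

## 1 Introduction

Write $\mathcal S^n$ for the real symmetric matrices of order $n$, with inner product $A\bullet B=\mathrm{Tr}(AB)$. Given $C\in\mathcal S^n$, $b\in\mathbb R^m$ and a surjective linear map $\mathcal A:\mathcal S^n\to\mathbb R^m$ with adjoint $\mathcal A^T$, we study the semidefinite program (SDP)

$$\min\{C\bullet X:\ \mathcal AX=b,\ X\succeq0\}\tag{1.1}$$

and its dual

$$\max\{b^Ty:\ \mathcal A^Ty+Z=C,\ Z\succeq0\}.\tag{1.2}$$

We assume that the optimality conditions

$$\mathcal AX=b,\qquad \mathcal A^Ty+Z=C,\qquad XZ=0,\qquad X,Z\succeq0\tag{1.3}$$

have a solution $(X_*,y_*,Z_*)$. We put $\mathcal A^+=\mathcal A^T(\mathcal A\mathcal A^T)^{-1}$, so that $\mathcal A\mathcal A^+$ is the identity.

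Infeasible interior point methods approach (1.3) from a point that need not satisfy the linear equations. Zhang [10] analyzed such methods for SDP with exact search directions. Zhou and Toh [11] allowed errors in both feasibility equations of the Newton system and proved an $O(n^2\ln(1/\epsilon))$ iteration bound. Li and Toh [3] carried this analysis over to convex quadratic SDP, and Augustino et al. [1] used the bound for a quantum algorithm. Bounds linear in $n$ are known for other infeasible algorithms with exact directions. These include the predictor-corrector methods of Mizuno [5] and of Potra and Sheng [7], and the full-Newton step methods of Roos [8] and Mansouri [4].

The proof in [11], like the other proofs of the quadratic bound that we know, shows that every step has length $\Omega(1/n^2)$. This requires a bound on every scaled search direction, and hence on the scaled infeasibilities and the scaled errors. In [11] the argument takes eleven lemmas, several Kronecker product operators, and three further lemmas from [10].

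In this paper we avoid that estimate altogether. With $\mu_k$ denoting the barrier parameter, consider

$$\psi_k=\frac{X_*\bullet Z_k+X_k\bullet Z_*}{\mu_k}.\tag{1.4}$$

This quantity is nonnegative and starts at no more than $n$. Expanding one orthogonality relation shows that an iteration with step length $\alpha_k$ and error tolerance $\sigma_k$ satisfies

$$\psi_{k+1}\le\psi_k-\Omega(1)+O\big(n(\alpha_k+\sigma_k)\big).$$

The tolerances are summable, and the step lengths add up to $O(\ln(1/\epsilon))$ before accuracy $\epsilon$ is reached. So, under the assumptions of [11], the number of iterations is $O(n\ln(1/\epsilon))$. The complete proof has three short lemmas and quotes no outside result.

Two of the lemmas are known in substance. Lemma 2.1 condenses [11, Lemmas 2.1 and 2.2], whose argument goes back to the analysis of exact methods [5, 10]. Lemma 4.1 is the usual step length calculation [6, 10, 11]. The numerator of (1.4) is familiar from the study of limit points of interior point methods [2], and amortizing over iterations has been used to obtain faster methods for structured problems, for example in [9]. To our knowledge, the inequality for $\psi_k$ (Lemma 5.1) and the resulting bound for this algorithm are new.

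Sections 2, 3 and 4 describe the neighborhood, the direction and the step length of [11]. Section 5 states the algorithm and derives the main theorem from Lemma 5.1, which is proved in Section 6. Section 7 contains final remarks.

All matrix norms are Frobenius norms, and $\operatorname{sym}M=(M+M^T)/2$. For $A,B\succeq0$ we use freely that $A\bullet B\ge0$ and $\|A\|\le\mathrm{Tr}(A)$.

## 2 The Infeasible Central Path and Its Neighborhood

Take any $y_0\in\mathbb R^m$, and let $\rho>0$ and $X_0,Z_0$ satisfy

$$X_0=Z_0=\rho I,\qquad \mathrm{Tr}(X_*+Z_*)\le n\rho.\tag{2.1}$$

The residuals of $(X,y,Z)$ are $R^p=\mathcal AX-b$ and $R^d=\mathcal A^Ty+Z-C$. A subscript $k$ indicates a value at the $k$-th iterate. The infeasible central path is given by $R^p=\theta R^p_0$, $R^d=\theta R^d_0$ and $XZ=\theta\rho^2I$, with $X,Z\succ0$ and $\theta\in(0,1]$.

Fix $\gamma_1,\gamma_2\in(0,1)$. The neighborhood $\mathcal N$ consists of the points $(\theta,\nu,X,y,Z)$ with $0<\theta\le\nu$ and $X,Z\succ0$ such that

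$$R^p=\theta(R_0^p+\xi),\quad R^d=\theta(R_0^d+\zeta),\qquad \|\mathcal A^+\xi\|,\ \|\zeta\|\le\gamma_1\rho,\tag{2.2}$$

$$\|W-I\|\le\gamma_2,\qquad\text{where}\quad \mu=\nu\rho^2,\quad W=\mu^{-1}Z^{1/2}XZ^{1/2}.\tag{2.3}$$

It contains $(1,1,X_0,y_0,Z_0)$, with $\xi=0$ and $\zeta=0$. Put $\delta=1-\gamma_2$. By (2.3),

$$\delta I\preceq W\preceq2I,\qquad X\bullet Z=\mu\,\mathrm{Tr}(W)\le2n\mu.\tag{2.4}$$

Thus at a point of $\mathcal N$ the gap and both residuals are at most fixed multiples of $\nu$, and the goal is to reach $\nu\le\epsilon$.

**Lemma 2.1** *Assume (2.1). Every point of $\mathcal N$ with $\theta\le1$ satisfies*

$$\theta\rho\,\mathrm{Tr}(X+Z)\le c_0n\mu,\qquad c_0=6/(1-\gamma_1).$$

**Proof.** The matrices $\tilde X=\rho I+\mathcal A^+\xi$ and $\tilde Z=\rho I+\zeta$ lie between $(1-\gamma_1)\rho I$ and $2\rho I$. Set

$$(\bar X,\bar y,\bar Z)=(1-\theta)(X_*,y_*,Z_*)+\theta(\tilde X,y_0,\tilde Z).$$

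By (2.2), this point has the same residuals as $(X,y,Z)$. So $X-\bar X$ is in the kernel of $\mathcal A$ and $Z-\bar Z$ is in the range of $\mathcal A^T$, which gives $(X-\bar X)\bullet(Z-\bar Z)=0$. Using $X_*\bullet Z_*=0$, (2.1) and (2.4), we obtain

$$
\begin{aligned}
(1-\gamma_1)\theta\rho\,\mathrm{Tr}(X+Z)&\le\bar X\bullet Z+X\bullet\bar Z=X\bullet Z+\bar X\bullet\bar Z\\
&\le2n\mu+2\theta(1-\theta)n\rho^2+4\theta^2n\rho^2\le6n\mu,
\end{aligned}
$$

where the last step uses $\theta\rho^2\le\mu$. □

## 3 Inexact Search Direction

Fix $\eta_1\in(0,1]$ and $\eta_2\in(0,1)$ with $\eta_2\le\eta_1$. Fix also tolerances $\sigma_k\in(0,1]$ with $\bar\sigma=\sum_{k\ge0}\sigma_k<\infty$. Let the $k$-th iterate lie in $\mathcal N$. We omit its index where no confusion can arise.

An *inexact search direction* is any $(\Delta X,\Delta y,\Delta Z)\in\mathcal S^n\times\mathbb R^m\times\mathcal S^n$ such that

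$$\mathcal A\Delta X=-\eta_1(R^p+r^p),\qquad \mathcal A^T\Delta y+\Delta Z=-\eta_1(R^d+r^d),\tag{3.1}$$

$$\operatorname{sym}\big(Z^{1/2}(XZ+\Delta X\,Z+X\,\Delta Z)Z^{-1/2}\big)=(1-\eta_2)\mu I,\tag{3.2}$$

with errors satisfying

$$\|\mathcal A^+r^p\|,\ \|r^d\|\le\gamma_1\rho\,\theta_k\sigma_k.\tag{3.3}$$

These are conditions (3.7) and (3.8) of [11] in matrix form. Define

$$U=\mu^{-1}Z^{1/2}\Delta X\,Z^{1/2},\qquad V=Z^{-1/2}\Delta Z\,Z^{-1/2},\qquad t_k=n+\|V\|^2 .$$

Then (3.2) reads

$$U+\operatorname{sym}(WV)=(1-\eta_2)I-W.\tag{3.4}$$

Such a direction exists, even with zero errors, because the square linear system is nonsingular. Indeed, a solution of the homogeneous system has $0=U\bullet V=-\mathrm{Tr}(VWV)$, so $V$, $U$ and $\Delta y$ vanish.

By (2.4), the right side of (3.4) has norm at most $2\sqrt n$. Hence $\|U\|\le2\sqrt n+2\|V\|$, and

$$\|UV\|\le2\sqrt n\,\|V\|+2\|V\|^2\le3t_k.\tag{3.5}$$

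The inner product of (3.4) with $V$ gives $U\bullet V\le2\sqrt n\,\|V\|-\delta\|V\|^2\le 2n/\delta-\delta\|V\|^2/2$. Therefore

$$U\bullet V+n\le\frac{4n}{\delta}-\frac\delta2\,t_k.\tag{3.6}$$

We shall not need an upper bound on $t_k$.

## 4 Step Length

The trial point for a step of length $\alpha$ is

$$\theta(\alpha)=(1-\alpha\eta_1)\theta,\qquad\nu(\alpha)=(1-\alpha\eta_2)\nu,$$

$$(X(\alpha),y(\alpha),Z(\alpha))=(X,y,Z)+\alpha(\Delta X,\Delta y,\Delta Z).$$

Steps are limited to $\hat\alpha=\min\{1,\,1/(\eta_1(1+\bar\sigma))\}$. For $\alpha\in[0,\hat\alpha]$ we have $0<\theta(\alpha)\le\nu(\alpha)$ and

$$\frac{\alpha\eta_1}{1-\alpha\eta_1}\le\frac1{\bar\sigma}.\tag{4.1}$$

The step length $\alpha_k$ is the largest $\alpha\in[0,\hat\alpha]$ whose trial point lies in $\mathcal N$. The maximum is attained, since by (2.4) a limit of such trial points still has $X,Z\succ0$.

**Lemma 4.1** *If the $k$-th iterate was reached from $(1,1,X_0,y_0,Z_0)$ by steps of this kind, then*

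$$\alpha_kt_k\ge c_1:=\min\{\hat\alpha,\ \gamma_2(1-\eta_2)/3\}.$$

**Proof.** Let $0\le\alpha\le c_1/t_k$, so that $\alpha\le\hat\alpha$. We show that the trial point lies in $\mathcal N$.

By (3.1), its primal residual is $(1-\alpha\eta_1)R^p-\alpha\eta_1r^p$. The step therefore changes $\xi$ by $-\alpha\eta_1r^p/((1-\alpha\eta_1)\theta_k)$. By (3.3) and (4.1), $\|\mathcal A^+\xi\|$ grows by at most $\gamma_1\rho\sigma_k/\bar\sigma$. The same estimate applies to each earlier step, so the total is at most $\gamma_1\rho$. The argument for $\zeta$ is identical, and (2.2) holds.

Next, let

$$M=\mu^{-1}Z^{1/2}X(\alpha)Z(\alpha)Z^{-1/2}-(1-\alpha\eta_2)I=(W+\alpha U)(I+\alpha V)-(1-\alpha\eta_2)I.$$

By (3.4),

$$\operatorname{sym}M=(1-\alpha)(W-I)+\alpha^2\operatorname{sym}(UV).\tag{4.2}$$

From (2.3), (3.5) and $3\alpha t_k\le\gamma_2(1-\eta_2)$ we get

$$\|\operatorname{sym}M\|\le(1-\alpha)\gamma_2+3\alpha^2t_k\le\gamma_2(1-\alpha\eta_2).$$

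Thus $M+(1-\alpha\eta_2)I$ has a positive definite symmetric part and is nonsingular. So $X(\alpha)$ and $Z(\alpha)$ are nonsingular on the whole interval $[0,c_1/t_k]$, and by continuity they are positive definite there.

Finally, the symmetric matrix $M'=\mu^{-1}Z(\alpha)^{1/2}X(\alpha)Z(\alpha)^{1/2}-(1-\alpha\eta_2)I$ is similar to $M$. Hence

$$\|M'\|^2=\mathrm{Tr}(M^2)=\|\operatorname{sym}M\|^2-\|M-\operatorname{sym}M\|^2\le\gamma_2^2(1-\alpha\eta_2)^2,$$

which is (2.3) at the trial point. □

## 5 The Algorithm and Its Complexity

**Algorithm** (Zhou and Toh [11]). Choose $\gamma_1,\gamma_2,\eta_1,\eta_2$ and $\{\sigma_k\}$ as above. Start from $\theta_0=\nu_0=1$ and a point $(X_0,y_0,Z_0)$ satisfying (2.1).

For $k=0,1,\ldots$

- Compute any direction that satisfies (3.1)–(3.3).
- Find the largest $\alpha_k\in[0,\hat\alpha]$ whose trial point lies in $\mathcal N$, and take that point as iterate $k+1$.

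Below, a *constant* is a positive number that depends only on $\gamma_1,\gamma_2,\eta_1,\eta_2$ and $\bar\sigma$.

**Theorem 5.1** *Suppose that (1.3) has a solution for which (2.1) holds. There is a constant $K$ such that, for every $\epsilon\in(0,1)$,*

$$\nu_k\le\epsilon\qquad\text{whenever}\qquad k\ge Kn\big(1+\ln(1/\epsilon)\big).$$

For small $\epsilon$, say $\epsilon\le1/2$, this is $O(n\ln(1/\epsilon))$, so it contains the $O(n^2\ln(1/\epsilon))$ bound of [11, Theorem 5.1]. The additional hypothesis $X_*,Z_*\preceq(1-\gamma_1)\rho I$ made there is not needed.

The theorem follows from the next lemma, which is proved in Section 6.

**Lemma 5.1** *Under the hypotheses of Theorem 5.1, there are constants $c_2,c_3$ such that the potential (1.4) satisfies*

$$\psi_{k+1}\le\psi_k-c_2+c_3n(\alpha_k+\sigma_k)\qquad\text{for all }k\ge0.$$

**Proof of Theorem 5.1.** We have $\psi_k\ge0$, and $\psi_0=\mathrm{Tr}(X_*+Z_*)/\rho\le n$. Since $\nu_k=\prod_{i<k}(1-\alpha_i\eta_2)$, we also have $\eta_2\sum_{i<k}\alpha_i\le\ln(1/\nu_k)$. Summing Lemma 5.1 over the first $k$ iterations gives

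$$c_2k\le n+c_3n\Big(\bar\sigma+\frac1{\eta_2}\ln\frac1{\nu_k}\Big).$$

If $\nu_k>\epsilon$, then $k<Kn(1+\ln(1/\epsilon))$ with $K=(1+c_3\bar\sigma+c_3/\eta_2)/c_2$. ∎

## 6 Proof of Lemma 5.1

Put $\tau=\alpha_k\eta_1\in(0,1)$, and define

$$P=X_k+\Delta X/\eta_1,\qquad Q=Z_k+\Delta Z/\eta_1,\qquad E=\mathcal A^+r^p,\qquad F=r^d .$$

Then

$$\tau P=X_{k+1}-(1-\tau)X_k,\qquad \tau Q=Z_{k+1}-(1-\tau)Z_k.\tag{6.1}$$

Equations (3.1) say that $\mathcal A(P+E)=b$ and $\mathcal A^T(y_k+\Delta y/\eta_1)+Q+F=C$. The solution $(X_*,y_*,Z_*)$ satisfies the same linear equations, so

$$(P+E-X_*)\bullet(Q+F-Z_*)=0 .$$

Expanding,

$$X_*\bullet Q+P\bullet Z_*=P\bullet Q+e,\qquad e=E\bullet Q+F\bullet P+(E-X_*)\bullet(F-Z_*).\tag{6.2}$$

We multiply (6.2) by $\tau$ and estimate its three parts.

*The left side.* Since $\eta_1\ge\eta_2$, we have $(1-\tau)\mu_k\le\mu_{k+1}$. By (6.1) and $\psi_k\ge0$,

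$$\tau(X_*\bullet Q+P\bullet Z_*)=\mu_{k+1}\psi_{k+1}-(1-\tau)\mu_k\psi_k\ge\mu_{k+1}(\psi_{k+1}-\psi_k).\tag{6.3}$$

*The product.* The trace of (3.4) gives $\mathrm{Tr}(U+WV+W)=(1-\eta_2)n$. As $\eta_1\le1$ and $W\succ0$,

$$\frac{\eta_1^2}{\mu_k}P\bullet Q=(U+\eta_1W)\bullet(V+\eta_1I)=U\bullet V+\eta_1\mathrm{Tr}(U+WV+\eta_1W)\le U\bullet V+n .$$

Now (3.6) and Lemma 4.1 yield

$$\tau P\bullet Q\le\frac{\alpha_k\mu_k}{\eta_1}\Big(\frac{4n}\delta-\frac\delta2t_k\Big)\le\mu_k\Big(\frac{4n\alpha_k}{\eta_1\delta}-\frac{\delta c_1}2\Big).\tag{6.4}$$

*The error.* Let $T_j=\mathrm{Tr}(X_j+Z_j)$ and $s=\sigma_k\theta_k\rho\le\rho$. By (3.3), $\|E\|,\|F\|\le s$. By (6.1), $\tau(\|P\|+\|Q\|)\le T_k+T_{k+1}$. By (2.1) and $X_*\bullet Z_*=0$, the last term of $e$ is at most $sn\rho+s^2\le2sn\rho$. Therefore

$$\tau e\le\sigma_k\theta_k\rho\,(T_k+T_{k+1}+2n\rho).$$

By (4.1), $\theta_k\le(1+1/\bar\sigma)\theta_{k+1}$. Apply Lemma 2.1 to iterates $k$ and $k+1$, and use $\mu_{k+1}\le\mu_k$ and $\theta_k\rho^2\le\mu_k$. This gives

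$$\tau e\le c_4n\sigma_k\mu_k,\qquad c_4=(2+1/\bar\sigma)c_0+2.\tag{6.5}$$

Combining (6.2)–(6.5),

$$\psi_{k+1}-\psi_k\le\frac{\mu_k}{\mu_{k+1}}\Big(-\frac{\delta c_1}2+\frac{4n\alpha_k}{\eta_1\delta}+c_4n\sigma_k\Big).$$

Since $1\le\mu_k/\mu_{k+1}\le1/(1-\eta_2)$, the lemma holds with

$$c_2=\frac{\delta c_1}2,\qquad c_3=\frac{\max\{4/(\eta_1\delta),\,c_4\}}{1-\eta_2}.\qquad∎$$

## 7 Concluding Remarks

The proof rests on the two appearances of $t_k$. A large $t_k$ can force a short step, but only down to $c_1/t_k$, and it lowers the potential by an amount proportional to $\alpha_kt_k$. The two effects cancel, so the size of $t_k$ never has to be known. The argument controls the sum of the step lengths, and we make no claim that each step has length $\Omega(1/n)$.

The maximality of $\alpha_k$ was used only through Lemma 4.1. Theorem 5.1 therefore holds for any $\alpha_k\in[c_1/t_k,\hat\alpha]$ whose trial point lies in $\mathcal N$. One such choice is $\alpha_k=c_1/t_k$, which needs no line search.

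Lemma 2.1 was needed only for the error term. For exact directions we have $e=0$, and the same proof gives $O\big(n\ln(1/\epsilon)+\mathrm{Tr}(X_*+Z_*)/\rho\big)$ iterations from $X_0=Z_0=\rho I$, for every $\rho>0$ and $\epsilon\le1/2$.

## References

[1] B. Augustino, G. Nannicini, T. Terlaky, and L. F. Zuluaga, *Quantum interior point methods for semidefinite optimization*, arXiv:2112.06025.

[2] O. Güler and Y. Ye, *Convergence behavior of interior-point algorithms*, Mathematical Programming, 60 (1993), pp. 215–228.

[3] L. Li and K. C. Toh, *A polynomial-time inexact primal-dual infeasible path-following algorithm for convex quadratic SDP*, Pacific J. Optimization, 7 (2011), pp. 43–61.

[4] H. Mansouri, *Full-Newton step infeasible interior-point algorithm for SDO problems*, Kybernetika, 48 (2012), pp. 907–923.

[5] S. Mizuno, *Polynomiality of infeasible-interior-point algorithms for linear programming*, Mathematical Programming, 67 (1994), pp. 109–119.

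[6] R. D. C. Monteiro, *Primal-dual path-following algorithms for semidefinite programming*, SIAM J. Optimization, 7 (1997), pp. 663–678.

[7] F. A. Potra and R. Sheng, *A superlinearly convergent primal-dual infeasible-interior-point algorithm for semidefinite programming*, SIAM J. Optimization, 8 (1998), pp. 1007–1028.

[8] C. Roos, *An improved and simplified full-Newton step $O(n)$ infeasible interior-point method for linear optimization*, SIAM J. Optimization, 25 (2015), pp. 102–114.

[9] A. Vladu, *Breaking the barrier of self-concordant barriers: faster interior point methods for M-matrices*, arXiv:2504.20619.

[10] Y. Zhang, *On extending some primal-dual interior-point algorithms from linear programming to semidefinite programming*, SIAM J. Optimization, 8 (1998), pp. 365–386.

[11] G. Zhou and K. C. Toh, *Polynomiality of an inexact infeasible interior point algorithm for semidefinite programming*, Mathematical Programming, 99 (2004), pp. 261–282. The algorithm and the numbering used here are those of the manuscript dated December 26, 2001.
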